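# Tight Worst-Node Bounds for Decentralized Saddle Point Problems with a Common Minty Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized saddle point problems whose local functions are weakly convex-weakly concave and share a Minty solution within distance $D$ of the starting point. In this setting, the proximal point method of Liu et al. has rate $O(1/\sqrt T)$ for errors averaged over the $N$ nodes. We determine how far this guarantee can be strengthened to individual nodes. The error of a node combines its own stationarity residual with its distance to its neighbors.

We first show that one resolvent and one vector exchange per round give expected error $O(D/\sqrt T)$ at each node of every network. We then prove three tight lower bounds. Gossip methods with common coefficients, including that of Liu et al., need order $N$ times as many iterations on an unconstrained instance on the complete graph. With finitely many oracle calls in high dimension, the optimal expected largest error on a connected set of nodes of diameter $\Delta\ge1$ is $\Theta(D\sqrt{\Delta/(\Delta+T)})$. With unlimited computation and messages in dimension $d$, the optimal worst-node error on the worst network of $N\ge34T$ nodes is $\Theta(D\sqrt{\min\{T,d,\log(N/T)\}}/T)$. This last lower bound already holds for smooth convex functions.

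## 1 Introduction

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \sum_{n=1}^N f_n(x,y),\tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are closed and convex, and $f_n$ is known only to node $n$ of a connected network. Such problems arise when an adversarial model is trained on data held by many machines. The functions may be non-convex and non-concave, so the goal is first-order stationarity.

Liu, Mokhtari, Ozdaglar, Pattathil, Shen and Zheng [1] introduced a decentralized proximal point method, DPPSP, for (1). Their exact convergence theorem concerns $\rho$-weakly convex-weakly concave functions for which a single point solves the Minty variational inequality of every node. For a random one of the first $T$ iterates, it gives

$$\mathbb E\Big\|\sum_{n}\big(\mathcal B_n(z_n)+\mathcal R(z_n)\big)\Big\|=O\Big(\frac{\rho ND}{\sqrt T}\Big),\qquad \mathbb E\|\mathbf U\mathbf z\|=O\Big(\frac{\sqrt N D}{\sqrt T}\Big).\tag{2}$$

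Here $z_n$ is the iterate of node $n$, $\mathcal B_n$ is its gradient operator, $\mathcal R$ is the normal cone, and $D$ is the diameter of the feasible set. The quantity $\|\mathbf U\mathbf z\|^2$ is a weighted sum of squared disagreements over the links.

Both bounds in (2) are aggregates. The first allows large residuals to cancel, and the second allows large disagreements on some links. However, each node uses its own iterate, and the Minty point is stationary for each $f_n$ separately. We therefore ask how quickly an individual node can become stationary for its own function while agreeing with its neighbors.

We show that the rate in (2) can be attained at each node, with no dependence on the network, and then identify three limits.

- **Linear mixing costs a factor $N$.** On an unconstrained instance on the complete graph, DPPSP and all other gossip methods with common coefficients need $\Omega(ND^2/\epsilon^2)$ iterations to reach a small error $\epsilon$ at one particular node.
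- **A simultaneous guarantee costs the diameter.** Consider a connected set of nodes of diameter $\Delta\ge1$. With finitely many oracle calls in high dimension, making all its errors small at once takes $\Theta(\Delta D^2/\epsilon^2)$ rounds. The factor $\Delta$ can be removed when the functions are also convex-concave.
- **The rate $1/\sqrt T$ survives unlimited resources.** On suitable networks of size $2^{O(T)}$ in dimension $T$, no algorithm beats it at every node, even for smooth convex functions with a common minimizer. We find the optimal rate for every dimension and every $N\ge34T$.

Our error measure is more demanding than (2), and the lower bounds concern this measure. Section 2 gives the assumptions and Section 3 defines the error and the classes of algorithms. Section 4 presents the method, Section 5 states the results, and Section 6 concludes. All proofs are in the appendix.

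### 1.1 Related Work

**Saddle-point problem.** Under the Minty condition, the centralized rate $1/\sqrt T$ is known for extragradient and proximal point methods [2, 3]. Without such structure, finding a stationary point takes exponentially many queries [4]. For a single node, our method is the exact form of the strongly convergent proximal method of Solodov and Svaiter [5], whose projection step goes back to Haugazeau [6].

**Decentralized optimization.** The closest algorithm to ours is the cutting-plane consensus of Bürger, Notarstefano and Allgöwer [7]. There, nodes exchange collections of cuts, and a monotone objective value yields asymptotic agreement. We use the same principle, with one vector per message, to obtain a rate at each node. The closest work on our question is by Colla and Hendrickx [8]. They compute the worst-agent performance of EXTRA by semidefinite programming and find that it deteriorates with $N$. Projected consensus for sets with a common point was studied in [9].

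**Decentralized saddle-point problem.** Work after [1] includes stochastic methods under Minty conditions [10, 11], lower bounds and optimal methods for monotone variational inequalities [12], and accelerated methods for monotone inclusions [13]. These works measure progress on the global objective. To our knowledge, they give neither a network-independent rate at each node nor the lower bounds proved here.

**Techniques.** Our chain function is a variant of that of Carmon et al. [14]. We split it between distant nodes as in [15, 16] and hide it in random directions as in [17]. The bounds for unlimited computation use Linial's model and indistinguishability principle [18], together with an inequality on the cube in the spirit of Enflo [19]. The matching upper bound averages Steiner points of nested sets, a device used by Sellke for convex body chasing [20].

**Notation.** Norms are Euclidean, and $c,C$ denote positive absolute constants. We write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ and $\mathbf z=(z_1,\dots,z_N)$. The set $\Gamma(n,t)$ consists of the nodes within graph distance $t$ of $n$, and $\mathcal N_n=\Gamma(n,1)$. The diameter of a set of nodes is measured in the whole network. We put $[M]=\{1,\dots,M\}$, and $T\ge1$ is an integer.

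## 2 Preliminaries

All nodes start at $0\in\mathcal Z$, and each $f_n$ is continuously differentiable. Let $\mathcal B_n=(\nabla_xf_n,-\nabla_yf_n)$, and let $\mathcal R(z)$ be the normal cone of $\mathcal Z$ at $z$.

**Definition 1.** The *residual* and the *resolvent* of node $n$ are

$$\operatorname{res}_n(z)=\operatorname{dist}\big(0,\mathcal B_n(z)+\mathcal R(z)\big),\qquad J_n^\alpha=\big(I+\alpha(\mathcal B_n+\mathcal R)\big)^{-1}.$$

Stepsizes always satisfy $0<\alpha\le1/(2\rho)$, as in [1]. We write $J_n$ when $\alpha=1/(2\rho)$.

**Assumption 1.** For a given $\rho>0$, each function $f_n+\frac\rho2\|x\|^2-\frac\rho2\|y\|^2$ is convex-concave on $\mathcal Z$.

**Assumption 2** (common Minty solution)**.** There is $z^*\in\mathcal Z$ with $\|z^*\|\le D$ such that $\langle\mathcal B_n(z),z-z^*\rangle\ge0$ for all $n$ and all $z\in\mathcal Z$.

This is Assumption 3 of [1], except that $D$ now only bounds the distance to $z^*$. An *instance* is a family $(f_n)$ satisfying both assumptions. It is *smooth* if every $\nabla f_n$ is $\rho$-Lipschitz. We allow $y$ to be absent, and our hard instances do not use it.

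**Lemma 1.** *Under Assumption 1, $J_n^\alpha$ is single-valued and defined on all of $\mathbb R^d$. For an instance, the following also hold.*

*(i) If $z=J_n(u)$, then $\operatorname{res}_n(z)\le2\rho\|u-z\|$ and $\langle u-z,z^*-z\rangle\le0$.*

*(ii) If $\mathcal Z$ is the ball of radius $2D$ about $0$, then $\|\mathcal B_n(z)\|\le4\operatorname{res}_n(z)$ on $\mathcal Z$.*

## 3 Problem Formulation

Given outputs $z_1,\dots,z_N\in\mathcal Z$, the *error of node $n$* is

$$e_n=\max\Big\{\frac{\operatorname{res}_n(z_n)}{\rho},\ \max_{m\in\mathcal N_n}\|z_n-z_m\|\Big\}.\tag{3}$$

All errors vanish if every node outputs $z^*$. To compare (3) with (2), let $\mathbf W$ be a symmetric stochastic matrix supported on the network, $\hat{\mathbf W}=\mathbf W\otimes I_d$, and $\mathbf U=(I-\hat{\mathbf W})^{1/2}$. Then

$$\operatorname{dist}\Big(0,\sum_n(\mathcal B_n+\mathcal R)(z_n)\Big)\le\rho\sum_ne_n,\qquad \|\mathbf U\mathbf z\|^2=\frac12\sum_{n,m}w_{nm}\|z_n-z_m\|^2\le\frac12\sum_ne_n^2.\tag{4}$$

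We consider three classes of algorithms. All of them know the network, $\mathcal Z$, $\rho$, $D$ and $T$, and may use a shared random seed.

An **unrestricted algorithm** gives node $n$ complete knowledge of $f_n$ and allows arbitrary messages between neighbors in each of $T$ rounds. Equivalently, $z_n$ is any measurable function of the seed and of $(f_m)_{m\in\Gamma(n,T)}$.

A **$Q$-query algorithm** communicates in the same way, but each node accesses its function through at most $Q$ oracle calls. A call returns either the value and gradient at a point of $\mathcal Z$, or $J_n^\alpha(u)$ for any $u\in\mathbb R^d$. The call limit and the requirement $z_n\in\mathcal Z$ apply whatever answers are received.

A **gossip method** applies the same linear operations at all nodes. Formally, let $\mathcal S_0=\{0\}$. Let $\mathcal S_{t+1}$ be the smallest $\hat{\mathbf W}$-invariant subspace of $\mathbb R^{Nd}$ containing $\mathcal S_t$ and all vectors

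$$(\mathcal B_n(u_n))_n\quad\text{and}\quad(J_n^\alpha(u_n))_n,\qquad\mathbf u\in\mathcal S_t.$$

After $T$ iterations, the output must lie in $\mathcal S_T$. This permits momentum, gradient tracking, any number of gossip steps per iteration, and common coefficients chosen with full knowledge of the instance. DPPSP belongs to this class, since it can be written as

$$z_n^t=J_n^\alpha(u_n^t),\qquad \mathbf u^{t+1}=2\hat{\mathbf W}\mathbf z^t-\hat{\mathbf W}\mathbf z^{t-1}+\mathbf u^t-\mathbf z^t\quad(t\ge1),\qquad \mathbf z^0=\mathbf u^1=0.$$

## 4 Algorithm

Averaging dilutes information that only one node holds. We avoid this by letting every message describe a half-space containing $z^*$. If $v$ is the minimum-norm point of a closed convex set containing $z^*$, then $z^*$ lies in

$$H(v)=\{w:\langle w-v,v\rangle\ge0\}.$$

By Lemma 1(i), a resolvent call at $u$ gives another such set,

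$$K_n(u)=\{w:\langle u-J_n(u),\,w-J_n(u)\rangle\le0\}.$$

Each node intersects the sets available to it and takes the minimum-norm point.

> **Algorithm 1** (at node $n$). Set $u_n^0=0$. For $t=0,\dots,T-1$:
>
> 1. Exchange $u_n^t$ with the neighbors.
> 2. Compute $z_n^t=J_n(u_n^t)$.
> 3. Let $u_n^{t+1}$ be the minimum-norm point of $K_n(u_n^t)\cap\bigcap_{m\in\mathcal N_n}H(u_m^t)$.
>
> Output $z_n^s$, where $s$ is uniform on $\{0,\dots,T-1\}$ and common to all nodes.

Like DPPSP, the method uses one resolvent and one vector exchange per iteration. The additional work is a quadratic program with $|\mathcal N_n|+1$ constraints.

## 5 Theoretical Results

We begin with a property of Step 3 that holds for any valid local constraints.

**Lemma 2.** *Let $u_n^0=0$, and let $u_n^{t+1}$ be the minimum-norm point of $K_n^t\cap\bigcap_{m\in\mathcal N_n}H(u_m^t)$, where each $K_n^t$ is closed, convex and contains $z^*$. These points are well defined. With $a_n^t=\|u_n^t\|^2$ and $\bar u_n=\frac1T\sum_{t=1}^Tu_n^t$, we have for all $m\in\mathcal N_n$*

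$$a_n^t\le D^2,\qquad\|u_n^{t+1}-u_m^t\|^2\le a_n^{t+1}-a_m^t,\qquad\|\bar u_n-\bar u_m\|\le\frac{3D}{\sqrt T}.$$

**Theorem 1.** *For every network, every instance, and every nonempty set $S$ of nodes with diameter $\Delta\ge0$, Algorithm 1 satisfies*

$$\mathbb E\max_{n\in S}e_n^2\le9D^2\min\Big\{1,\frac{2\Delta+3}{T}\Big\}.$$

Taking a single node gives $\mathbb Ee_n^2\le27D^2/T$. By (4), this recovers both bounds in (2). The next result shows that gossip methods cannot give this guarantee.

**Theorem 2.** *Consider the complete graph on $N\ge3$ nodes, with $\mathbf W=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/N$ and $0\le\lambda<1$. There is a smooth instance on $\mathcal Z=\mathbb R^{T+4}$ for which every $\mathbf z\in\mathcal S_T$ has*

$$e_1\ge cD\sqrt{\frac N{N+T}}.$$

*Conversely, some gossip method has $\mathbb E\max_ne_n^2\le4D^2\min\{1,N/T\}$ for every instance on this graph.*

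Hence, for $\epsilon/D$ below an absolute constant, the best gossip method needs $\Theta(ND^2/\epsilon^2)$ iterations on the complete graph. Algorithm 1 needs $O(D^2/\epsilon^2)$. We next show that Theorem 1 is optimal on every network.

**Theorem 3.** *Fix a network, a set $S$ that induces a connected subgraph and has diameter $\Delta\ge1$, and integers $T,Q\ge1$. There is a dimension $d=O(T^2\log(NTQ))$ such that the following holds when $\mathcal Z$ is the ball of radius $2D$ in $\mathbb R^d$. For every $T$-round $Q$-query algorithm, some smooth instance has*

$$\mathbb E\max_{n\in S}e_n\ge cD\sqrt{\frac{\Delta}{\Delta+T}}.$$

When $S$ is one link, this rules out any dimension-free improvement of $1/\sqrt T$, however large $Q$ is. When $S$ is the whole network, it shows that no nontrivial simultaneous guarantee is possible until $T$ is of the order of the diameter, although each $e_n$ involves only adjacent nodes. This obstruction disappears under convexity.

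**Theorem 4.** *On every network, there is a deterministic $T$-round algorithm, with one vector per message and at most $T^2+T+1$ resolvent calls per node, such that $\max_ne_n\le9D/\sqrt T$ for every instance whose functions are convex-concave.*

Theorems 3 and 4 separate the two classes by a factor of the diameter in the number of rounds. Finally, we remove all limits on computation.

**Theorem 5.** *Let $N\ge34T$, $d\ge1$ and $\kappa=\min\{T,d,\log(N/T)\}$.*

*(i) For every network with $N$ nodes and every $\mathcal Z\subset\mathbb R^d$, some deterministic unrestricted $T$-round algorithm has $\max_ne_n\le CD\sqrt\kappa/T$ on every instance.*

*(ii) Let $\mathcal Z$ be the ball of radius $2D$ in $\mathbb R^d$. There is a network with $N$ nodes on which every unrestricted $T$-round algorithm has $\max_n\mathbb Ee_n\ge cD\sqrt\kappa/T$ for some smooth convex instance.*

Thus $1/\sqrt T$ is the best worst-node rate that is independent of both $N$ and $d$. Theorem 5 forces this rate only when $N$ is exponential in $T$. In that regime, it is forced on a broad class of networks.

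**Theorem 6.** *Suppose the network has minimum degree at least $3$ and girth at least $2T+6$. Let $\mathcal Z$ be the ball of radius $2D$ in $\mathbb R^d$, with $d\ge N$. For every unrestricted $T$-round algorithm, some smooth convex instance has*

$$\max_n\mathbb Ee_n\ge\frac{D}{110\sqrt{T+2}}.$$

*On a path or a cycle, some unrestricted algorithm has $\max_ne_n\le CD/T$ on every instance, in every dimension.*

For local agreement in this regime, high-girth expanders are therefore quadratically slower than cycles. This reverses the ranking given by the spectral gap.

## 6 Conclusion

Under a common Minty solution, the averaged $1/\sqrt T$ guarantee of DPPSP can be obtained at each node with the same number of resolvent calls and messages. Doing so requires going beyond gossip with common coefficients. With finitely many queries in high dimension, this rate is optimal on every network with at least two nodes, and a simultaneous guarantee costs a factor of the diameter in rounds. With unlimited computation and $N\ge34T$, the worst-case error is of order $D\sqrt{\min\{T,d,\log(N/T)\}}/T$. We leave open the optimal unrestricted rate for an arbitrary given network.

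## 7 Appendix

### 7.1 Proof of Lemma 1

The map $z\mapsto z-u+\alpha\mathcal B_n(z)$ is continuous and $\frac12$-strongly monotone on $\mathcal Z$. A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [21, Theorem 2.3.3]. This solution is $J_n^\alpha(u)$.

For (i), we have $2\rho(u-z)=\mathcal B_n(z)+\nu$ with $\nu\in\mathcal R(z)$, which bounds the residual. Both $\mathcal B_n(z)$ and $\nu$ have nonnegative inner product with $z-z^*$, which gives the second claim.

For (ii), only the case $\|z\|=2D$ needs proof. Let $g=\mathcal B_n(z)+\lambda z$ with $\lambda\ge0$. Then

$$3D\|g\|\ge\langle g,z-z^*\rangle\ge\lambda\langle z,z-z^*\rangle\ge2\lambda D^2.$$

Thus $\|\lambda z\|\le3\|g\|$ and $\|\mathcal B_n(z)\|\le4\|g\|$. ∎

### 7.2 Proof of Lemma 2

We show by induction that $z^*\in H(u_n^t)$ for all $n$. This holds at $t=0$, since $H(0)=\mathbb R^d$. If it holds at $t$, the set defining $u_n^{t+1}$ contains $z^*$. Hence $u_n^{t+1}$ exists and has norm at most $D$, and its optimality condition gives $z^*\in H(u_n^{t+1})$.

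The second inequality is a restatement of $u_n^{t+1}\in H(u_m^t)$. Put $a_n^t=0$ for $t<0$. It follows that $a_n^t$ is nondecreasing in $t$ and that, for any two nodes,

$$a_m^t\le a_n^{t+\operatorname{dist}(n,m)}.\tag{5}$$

For $m\in\mathcal N_n$, we obtain

$$\sum_{t=1}^T\|u_n^t-u_m^{t-1}\|^2\le\sum_{t=1}^T(a_n^t-a_n^{t-2})\le2D^2.$$

Since $T(\bar u_n-\bar u_m)=\sum_{t=1}^T(u_n^t-u_m^{t-1})-u_m^T$, the Cauchy–Schwarz inequality gives $\|\bar u_n-\bar u_m\|\le D\sqrt{2/T}+D/T\le3D/\sqrt T$. ∎

### 7.3 Proof of Theorem 1

For the analysis, continue the iteration for all $t\ge0$. Lemma 2 applies. Since $u_m^{t+1}\in K_m(u_m^t)$,

$$\|u_m^{t+1}-z_m^t\|^2+\|u_m^t-z_m^t\|^2\le\|u_m^{t+1}-u_m^t\|^2\le a_m^{t+1}-a_m^t.\tag{6}$$

Fix $o\in S$ and put $b^t=a_o^{t+\Delta+2}-a_o^{t-\Delta-1}$. Let $n\in S$ and $m\in\mathcal N_n$. By (5), the numbers $a_n^t,a_n^{t+1},a_m^t,a_m^{t+1}$ all lie in $[a_o^{t-\Delta-1},a_o^{t+\Delta+2}]$. Lemma 2 and (6) give

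$$\|z_n^t-z_m^t\|\le\|z_n^t-u_n^{t+1}\|+\|u_n^{t+1}-u_m^t\|+\|u_m^t-z_m^t\|\le3\sqrt{b^t}.$$

Lemma 1(i) and (6) give $\operatorname{res}_n(z_n^t)\le2\rho\sqrt{b^t}$. Hence $\max_{n\in S}e_n^2\le9b^s$. Finally, $b^t\le D^2$, and telescoping gives $\sum_tb^t\le(2\Delta+3)D^2$. ∎

### 7.4 A chain with a Minty solution

The next two proofs share a construction. Fix smooth functions $\Psi,\Phi,\Lambda:\mathbb R\to\mathbb R$ with bounded first and second derivatives such that:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-3]$, is constant on $[4,\infty)$, and has $\Phi'\ge1$ on $[-2,2]$.
- $\Lambda$ is nonincreasing, equals $0$ on $[-1,1]$, is constant on $[4,\infty)$, and has $\Lambda'\le-1$ on $(-\infty,-2]\cup[2,3]$.

For $A\subset[M]$ and $\xi\in\mathbb R^M$, with the convention $\xi_0=2$, define

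$$h_A(\xi)=\sum_{j=1}^M\Lambda(\xi_j)-\sum_{j\in A}\Psi(\xi_{j-1})\Phi(\xi_j).$$

**Lemma 3.** *There is an absolute constant $L\ge1$ such that $|\partial_jh_A|\le L$ and $\nabla h_A$ is $L$-Lipschitz. Moreover:*

*(a) $\langle\nabla h_A(\xi),\xi-5\cdot\mathbf 1\rangle\ge\sum_j|\partial_jh_A(\xi)|$.*

*(b) $\partial_jh_A(\xi)\le-1$ if $\xi_j\in[2,3]$, and also if $j\in A$ and $\xi_j<2\le\xi_{j-1}$.*

*(c) If $k+1\notin A$ and $|\xi_j|<1$ for all $j>k$, then $h_A(\xi)=h_A(\xi_1,\dots,\xi_k,0,\dots,0)$.*

*Proof.* We have

$$\partial_jh_A=\Lambda'(\xi_j)-1_{\{j\in A\}}\Psi(\xi_{j-1})\Phi'(\xi_j)-1_{\{j+1\in A\}}\Psi'(\xi_j)\Phi(\xi_{j+1}).\tag{7}$$

These derivatives are bounded, and the Hessian is tridiagonal with bounded entries. All three summands in (7) are nonpositive and vanish when $\xi_j\ge4$, which proves (a). For (b), use the first summand when $\xi_j\in[2,3]$ or $\xi_j\le-2$, and the second otherwise. For (c), every term of $h_A$ involving a coordinate beyond $k$ vanishes at both points. ∎

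We will construct instances with $\rho=L$ and a convenient value $D_0$ of $D$. To obtain general parameters, put $\delta=D/D_0$, dilate $\mathcal Z$ by $\delta$, and replace $f_n$ by $(\rho/L)\delta^2f_n(\cdot/\delta)$. This preserves the classes of algorithms and multiplies every error by $\delta$.

### 7.5 Proof of Theorem 2

We use a least-squares problem in which small forces from the other nodes cancel a large force from node 1. The chain supplies the slack needed for the Minty inequality.

**The instance.** Let $M=T+1$ and $\nu=N-1$. Choose unit vectors $\tau_2,\dots,\tau_N\in\mathbb R^2$ with sum zero, and define vectors in $\mathbb R^3$ by

$$v_1=\tfrac12(\sqrt\nu,0,0),\qquad v_n=\tfrac12(-1/\sqrt\nu,\tau_n)\quad(n\ge2).$$

Then $\sum_nv_n=0$. Put $\sigma_n(w)=\langle v_n,w-v_n\rangle/\|v_n\|$. We have $\sigma_1(v_1)=0$, and for $n\ge2$,

$$|\sigma_n(v_1)|=\frac1{4\|v_n\|}+\|v_n\|\le2.$$

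Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$. Let $\Omega(\sigma)=\int_0^\sigma t\chi(t)\,dt$, which is nonnegative and bounded. For $z=(w,\xi)\in\mathbb R^3\times\mathbb R^M$, set $h=h_{[M]}$ and

$$f_n(z)=h(\xi)+\tfrac12\sigma_n(w)^2-\Psi(\xi_M)\,\Omega(\sigma_n(w)).$$

After increasing the absolute constant $L$, every $\nabla f_n$ is $L$-Lipschitz.

Let $z^*=(v_1,5\cdot\mathbf 1)$, $\sigma=\sigma_n(w)$ and $\sigma^*=\sigma_n(v_1)$. Then $\langle\nabla f_n(z),z-z^*\rangle$ equals

$$\langle\nabla h(\xi),\xi-5\cdot\mathbf 1\rangle+\Psi'(\xi_M)\Omega(\sigma)(5-\xi_M)+\big(1-\Psi(\xi_M)\chi(\sigma)\big)\sigma(\sigma-\sigma^*).$$

The first two terms are nonnegative. The third can be negative only if $\sigma$ lies between $0$ and $\sigma^*$. In that case $\chi(\sigma)=1$, and the term is at least $-(1-\Psi(\xi_M))$. This bound is zero if $\xi_M\ge2$. If $\xi_M<2$, apply Lemma 3(a,b) at the first index with $\xi_j<2$ to see that the first term is at least $1$. Thus Assumption 2 holds with $D_0^2=\nu/4+25M$.

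**An invariant subspace.** Let $\mathcal V_t$ consist of the stacked vectors with $z_n=(\gamma v_n,\xi)$, where $\gamma$ and $\xi$ are common to all nodes and $\xi_j=0$ for $j>t$. The matrix $\hat{\mathbf W}$ maps $(\gamma,\xi)$ to $(\lambda\gamma,\xi)$, so it preserves $\mathcal V_t$. For $t\le T$ we have $\xi_M=0$, and therefore

$$\nabla f_n(\gamma v_n,\xi)=\big((\gamma-1)v_n,\nabla h(\xi)\big).\tag{8}$$

Let $t<T$ and take a point of $\mathcal V_t$. By (7) and (8), its stacked gradient lies in $\mathcal V_{t+1}$.

For the resolvent, let $\xi'$ minimize the strongly convex function $h+\|\cdot-\xi\|^2/(2\alpha)$ over vectors supported on the first $t+1$ coordinates. Then $\xi'_{t+1}=-\alpha\partial_{t+1}h(\xi')\le1/2$. By (7), $\partial_jh(\xi')=0$ for $j>t+1$, so $\xi'+\alpha\nabla h(\xi')=\xi$. By (8) and uniqueness,

$$J_n^\alpha(\gamma v_n,\xi)=\Big(\frac{\gamma+\alpha}{1+\alpha}v_n,\ \xi'\Big).$$

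Induction now gives $\mathcal S_T\subset\mathcal V_T$. Every point of $\mathcal V_T$ has

$$e_1\ge\max\Big\{\frac{|\gamma-1|\,\|v_1\|}{L},\ |\gamma|\,\|v_1-v_2\|\Big\}\ge\frac{\|v_1\|}{2L}=\frac{\sqrt\nu}{4L}.$$

Multiplying by $D/D_0$ proves the lower bound.

**The upper bound.** Set $u^0=0$, $z_n^t=J_n(u^t)$ and $u^{t+1}=\frac1N\sum_nz_n^t$. This is a gossip method because exact averaging is a polynomial in $\mathbf W$. Lemma 1(i) gives

$$\|z_n^t-z^*\|^2+\|z_n^t-u^t\|^2\le\|u^t-z^*\|^2.$$

Averaging over $n$, using convexity of the squared norm and telescoping, we get $\|z_n^t-u^t\|\le D$ and $\sum_{t,n}\|z_n^t-u^t\|^2\le ND^2$. At iterate $t$, all errors are at most $2\max_n\|z_n^t-u^t\|$. A uniformly random $t<T$ gives the claim. ∎

### 7.6 Proof of Theorem 3

**The instance.** Choose $a,b\in S$ at distance $\Delta$ and put $M=\lfloor T/\Delta\rfloor+2$. Let $o(j)=a$ for odd $j$ and $o(j)=b$ for even $j$. Put $A_n=\{j\in[M]:o(j)=n\}$, which is empty for all other nodes.

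Divide $\mathbb R^d$ into $M$ orthogonal blocks, each of dimension

$$d_0=\big\lceil200M\log\big(4NM(T+1)(Q+1)\big)\big\rceil.$$

Choose independent uniform unit vectors $\omega_j$, one in each block. Define

$$\xi_j(z)=\langle\omega_j,z\rangle,\qquad f_n(z)=h_{A_n}(\xi(z)).$$

By Lemma 3(a), this is a smooth instance with $\rho=L$, $z^*=5\sum_j\omega_j$ and $D_0=5\sqrt M$.

**The last direction stays hidden.** Call the computation performed after $t$ communication rounds *phase $t$*. Let $k(n,t)$ be the largest $j\in[M]$ such that

$$(j-1)\Delta+\operatorname{dist}(n,o(j))\le t,$$

or $0$ if there is none. For $t\le T$, we have $k(n,t)<M$ and $k(m,t-1)\le k(n,t)$ for all $m\in\mathcal N_n$.

We also have $k(n,t)+1\notin A_n$. Indeed, put $k=k(n,t)$ and suppose $n=o(k+1)$. If $k=0$, the index $1$ satisfies the inequality. If $k\ge1$, the inequality for $k$ reads $k\Delta\le t$, which is also the inequality for $k+1$. Both cases contradict maximality.

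Consider a simulated run in which the calls of node $n$ in phase $t$ are answered using the function

$$z\mapsto h_{A_n}\big(\xi_1(z),\dots,\xi_{k(n,t)}(z),0,\dots,0\big).$$

Its gradient is $L$-Lipschitz, so its resolvents exist. By induction on $t$, everything known to node $n$ in phase $t$ is determined by the seed and $\omega_1,\dots,\omega_{k(n,t)}$.

Call a point *tested* if it is the argument of a gradient call, the answer to a resolvent call, or an output. Tested points lie in $\mathcal Z$, so their norms are at most $10\sqrt M$. A point $z$ tested by $n$ in phase $t$ is independent of $\omega_j$ for $j>k(n,t)$. The spherical cap bound therefore gives

$$\Pr\big(|\xi_j(z)|\ge1\big)\le2e^{-d_0/(200M)}.$$

Take a union bound over nodes, phases, tested points and indices. With probability at least $1/2$, all these coordinates have absolute value below $1$.

On this event, Lemma 3(c) shows that the simulated function equals $f_n$ near each tested point. Values and gradients are thus answered correctly. Each simulated resolvent answer satisfies the defining inclusion for $f_n$, so it is correct by uniqueness. The true and simulated runs coincide, and all outputs satisfy $|\xi_M(z_n)|<1$.

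**Small errors require the last direction.** On the same event, suppose $e_n<1/(4L)$ for all $n\in S$. Lemma 1(ii) gives

$$\|\nabla h_{A_n}(\xi(z_n))\|=\|\nabla f_n(z_n)\|<1\qquad(n\in S).\tag{9}$$

By Lemma 3(b), no coordinate $\xi_j(z_n)$ with $n\in S$ lies in $[2,3]$. The coordinates of adjacent nodes of $S$ differ by less than $1$. Since $S$ is connected, for each $j$ the numbers $\xi_j(z_n)$, $n\in S$, are either all below $2$ or all above $3$.

The first alternative holds for $j=M$. Take the smallest $j$ for which it holds. At node $o(j)$ we have $\xi_j<2\le\xi_{j-1}$, so Lemma 3(b) contradicts (9).

Hence $\mathbb E\max_{n\in S}e_n\ge1/(8L)$ on average over the $\omega_j$, and therefore for some fixed choice of them. Rescale by $D/(5\sqrt M)$ and use $M\le2(\Delta+T)/\Delta$. ∎

### 7.7 Proof of Theorem 4

Set $u_n^0=0$. After receiving the points $u_m^t$, node $n$ starts with $P=\bigcap_{m\in\mathcal N_n}H(u_m^t)$ and computes its minimum-norm point $u$. If $\|u-J_n(u)\|>D/T$, it replaces $P$ by $P\cap K_n(u)$ and repeats. Otherwise it sets $u_n^{t+1}=u$.

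Every such $P$ contains $z^*$. If a repetition replaces $u$ by $u'$, then

$$\|u'\|^2-\|u\|^2\ge\|u'-u\|^2\ge\|u-J_n(u)\|^2>D^2/T^2.$$

The norms at a node never decrease and never exceed $D$. Each node therefore makes at most $T^2$ repetitions in total, and Lemma 2 applies. The node outputs $J_n(\bar u_n)$, using at most $T^2+T+1$ calls.

Put $g=I-J_n$. Monotonicity of $\mathcal B_n+\mathcal R$ gives $\|g(u)-g(v)\|^2\le\langle g(u)-g(v),u-v\rangle$. Take $u=u_n^t$ and $v=\bar u_n$, and average over $t$:

$$\frac1T\sum_{t=1}^T\|g(u_n^t)-g(\bar u_n)\|^2\le\frac1T\sum_{t=1}^T\langle g(u_n^t),u_n^t-\bar u_n\rangle\le\frac{2D^2}T.$$

It follows that $\|g(\bar u_n)\|\le D/T+D\sqrt{2/T}\le3D/\sqrt T$. By Lemma 1(i), each residual is at most $6\rho D/\sqrt T$. By Lemma 2 and the triangle inequality, neighboring outputs differ by at most $9D/\sqrt T$. ∎

### 7.8 Proof of Theorem 5

**Part (i).** Node $n$ knows the closed convex set

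$$\mathcal C_n=\{z\in\mathcal Z:\langle\mathcal B_n(w),w-z\rangle\ge0\ \text{ for all }w\in\mathcal Z\},$$

which contains $z^*$. Every $z\in\mathcal C_n$ has $\operatorname{res}_n(z)=0$. To see this, take $w=z+t(w'-z)$ with $w'\in\mathcal Z$, divide by $t$, and let $t\downarrow0$. It therefore suffices to choose $z_n\in\mathcal C_n$ with small differences between neighbors.

Lemma 2 with $K_n^t=\mathcal C_n$ and $z_n=\bar u_n$ gives error at most $3D/\sqrt T$. This settles the cases $\kappa=T$ and $T<4$.

Otherwise, let $\tau=\lfloor T/4\rfloor$. Fix a maximal set $V_0$ of nodes with pairwise distances greater than $\tau$. Every node is within distance $\tau$ of $V_0$. The balls of radius $\lfloor\tau/2\rfloor$ about the nodes of $V_0$ are disjoint, and each contains at least $\lfloor\tau/2\rfloor+1\ge T/8$ nodes. Thus $|V_0|\le8N/T$.

For $v\in V_0$, let $p_v$ be the minimum-norm point of $\bigcap_{m\in\Gamma(v,2\tau)}\mathcal C_m$, so that $\|p_v\|\le D$. If $v\in\Gamma(n,2\tau)$, then $p_v\in\mathcal C_n$, and node $n$ can determine $p_v$ in $4\tau\le T$ rounds.

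For a standard Gaussian vector $g\in\mathbb R^d$ and $\tau\le j\le2\tau$, define

$$\varphi_n^j(g)=\max_{v\in V_0\cap\Gamma(n,j)}\langle p_v,g\rangle,\qquad z_n=\frac1{\tau+1}\sum_{j=\tau}^{2\tau}\mathbb E\big[\varphi_n^j(g)\,g\big].$$

Gaussian integration by parts gives $\mathbb E[\varphi_n^j(g)g]=\mathbb E\nabla\varphi_n^j(g)$. This is the Steiner point of the convex hull of the points in the maximum, and it is a convex combination of them. Hence $z_n\in\mathcal C_n$.

For neighbors $n,m$, let $\mu(g)$ be the maximum of $|\langle p_v,g\rangle|$ over the nodes $v\in V_0$ within distance $2\tau$ of $n$ or $m$. Let $R$ be the number of these nodes. Since $\varphi_n^j\le\varphi_m^{j+1}$,

$$\sum_{j=\tau}^{2\tau}(\varphi_n^j-\varphi_m^j)\le\varphi_n^{2\tau}-\varphi_m^\tau\le2\mu.$$

The same holds with $n$ and $m$ exchanged. Testing $z_n-z_m$ against a unit vector and applying Cauchy–Schwarz, we get $\|z_n-z_m\|\le2(\mathbb E\mu^2)^{1/2}/(\tau+1)$.

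We have $\mathbb E\mu^2\le D^2\,\mathbb E\|g\|^2=dD^2$. Also $\mathbb E\exp(\langle p_v,g\rangle^2/(4D^2))\le\sqrt2$, so Jensen's inequality gives $\mathbb E\mu^2\le4D^2\log(\sqrt2R)$. Therefore

$$\|z_n-z_m\|\le\frac{8D}{T}\sqrt{\min\{d,\ 4\log(\sqrt2R)\}}.\tag{10}$$

Since $R\le8N/T$, part (i) follows.

**Part (ii).** For $a\ne0$, define

$$F_{a,b}(z)=\frac{\rho}{2\|a\|^2}\big(b-\langle a,z\rangle\big)_+^2.$$

This function is convex and has a $\rho$-Lipschitz gradient. If the minimizing half-spaces of several such functions share a point of norm at most $D$, that point satisfies Assumption 2. When node $n$ of an instance holds $F_{a,b}$, Lemma 1(ii) gives

$$\langle a,z_n\rangle\ge b-4\|a\|e_n.\tag{11}$$

Put

$$k=\min\big\{T,\ d,\ \lfloor\log_2(N/(17T))\rfloor\big\},\qquad\ell=\lceil16T/k\rceil.$$

Then $k\ge1$, $k\ge c\kappa$ and $16T\le k\ell\le17T$. Take the cube graph on $\{\pm1\}^k\subset\mathbb R^d$ and replace each edge by a path of $\ell$ edges. The resulting graph has at most $k\ell2^k\le N$ nodes. Attach a pendant path to obtain exactly $N$.

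Define one instance $I_n$ for each node $n$. In $I_n$, each cube corner $v\in\Gamma(n,T+1)$ holds $F_{v,\sqrt kD/2}$, and all other nodes hold $0$. Any two of these corners differ in at most $2(T+1)/\ell\le k/4$ coordinates, so their inner product is at least $k/2$. If $v'$ is one of them, $Dv'/\sqrt k$ minimizes all the functions. If there are none, $0$ does. Hence $I_n$ is a smooth convex instance.

Fix an algorithm and use the same seed on all these instances. Let $z_n$ be the output of $n$ on $I_n$. Let $\epsilon$ be the maximum over $n$ of the expected error of $n$ on $I_n$.

For $m\in\mathcal N_n$, the instances $I_n$ and $I_m$ agree on $\Gamma(m,T)$. Node $m$ therefore also outputs $z_m$ on $I_n$, and so $\mathbb E\|z_n-z_m\|\le\epsilon$. Summing along paths gives $\mathbb E\|z_v-z_w\|\le\ell\epsilon$ for each of the $k2^{k-1}$ cube edges $\{v,w\}$. Together with (11), this yields

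$$2^k\sqrt k\Big(\frac D2-4\epsilon\Big)\le\mathbb E\sum_v\langle v,z_v\rangle=\mathbb E\sum_{\{v,w\}}\frac{\langle v-w,z_v-z_w\rangle}2\le k2^{k-1}\ell\epsilon.$$

Hence $\epsilon\ge\sqrt kD/(k\ell+8\sqrt k)\ge\sqrt kD/(25T)$. ∎

### 7.9 Proof of Theorem 6

On a path or a cycle, the number $R$ in (10) is bounded by an absolute constant. The derivation of (10) did not use $N\ge34T$, so it gives the upper bound for $T\ge4$. The bound $3D/\sqrt T$ covers $T<4$.

**Random instances.** For the lower bound, put

$$\theta=\frac{T+1}{T+2},\qquad\beta=\sqrt{2(1-\theta)},\qquad b=\frac{D(1-\theta)}{17}.$$

For each node $o$, the set $\Gamma(o,T+2)$ induces a tree, which we root at $o$. Choose a uniformly random orthonormal family $(\eta_v)$ indexed by this tree. Define

$$p_o=\eta_o,\qquad p_w=\theta p_v+\sqrt{1-\theta^2}\,\eta_w\quad\text{when $w$ is a child of $v$}.$$

Then $\langle p_u,p_v\rangle=\theta^j$, where $j$ is the distance between $u$ and $v$ in the tree. In particular, adjacent vectors are at distance $\beta$.

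Give each $v\in\Gamma(o,T+1)$ the function $F_{a_v,\,b\deg v}$, where

$$a_v=\sum_{w\sim v}(p_v-p_w),\qquad\|a_v\|\le\beta\deg v.$$

Give all other nodes the function $0$. Write $\mathbb E_o$ for expectation over this construction and the seed.

We check that $Dp_o$ minimizes every function. For $v=o$, we have $\langle a_o,p_o\rangle=(1-\theta)\deg o$. A node $v$ at distance $j\in[1,T+1]$ from $o$ has one parent and $\deg v-1$ children. Therefore

$$\langle a_v,p_o\rangle=\theta^j(1-\theta)\Big(\deg v-1-\frac1\theta\Big)\ge\frac{(1-\theta)\deg v}{6\mathrm e}\ge\frac{b\deg v}D.$$

Here we used $\theta^{T+1}\ge1/\mathrm e$, $1/\theta\le3/2$ and $\deg v\ge3$. Every realization is thus a smooth convex instance.

**A node cannot tell whether it or its neighbor is the root.** Let $v,w$ be adjacent. The set $\Gamma(w,T+1)$ is a subtree of both the tree rooted at $v$ and the tree rooted at $w$. The vectors $(p_u)_{u\in\Gamma(w,T+1)}$ therefore have the same Gram matrix in the two constructions. Both distributions are invariant under orthogonal maps, so they coincide. These vectors and the seed determine $z_w$. Hence

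$$\mathbb E_w\langle z_w,p_w-p_v\rangle=\mathbb E_v\langle z_w,p_w-p_v\rangle.\tag{12}$$

**Summing over the links.** Let $\epsilon$ be the supremum of $\mathbb Ee_n$ over all nodes and all instances constructed above, and let $E$ be the set of links. By (11) and (12),

$$2|E|(b-4\beta\epsilon)\le\sum_v\mathbb E_v\langle z_v,a_v\rangle=\sum_{\{v,w\}\in E}\mathbb E_v\langle z_v-z_w,p_v-p_w\rangle\le|E|\beta\epsilon.$$

It follows that

$$\epsilon\ge\frac{2b}{9\beta}=\frac{\sqrt2\,D}{153\sqrt{T+2}}>\frac{D}{110\sqrt{T+2}}.$$

Since the last inequality is strict, some instance and node attain the stated bound. ∎
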